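\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\At}{\boldsymbol{A}^{\mathrm{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rate}{\operatorname{rate}}
\newcommand{\dDT}{\delta_{\mathrm{DT}}}
\newcommand{\gn}{\mathsf{n}}

\begin{document}
\title{Doubly Convolutional Approximate Message-Passing: Sparse Recovery at the Rate of Oracle Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proposes a message-passing algorithm for compressed sensing with arbitrarily ill-conditioned, right-orthogonally invariant matrices. The algorithm adds a damping convolution to the Onsager convolution of convolutional approximate message-passing (CAMP). It needs neither a matrix inversion nor the signal prior, its tap coefficients are fixed in closed form, and its errors are asymptotically Gaussian in every iteration. For every spectrum, it is proved to recover the signal up to the Donoho--Tanner phase transition. The convergence is global and geometric, with the rate of the Chebyshev iteration for least squares on as many columns as the algorithm keeps active. In noise, for signal densities up to $2/3$, it reaches the LASSO solution at the same rate. No other damping attains this rate when the spectrum of those columns fills an interval. The analysis also gives the exact convergence threshold of CAMP under the same thresholding rule. For geometrically decaying singular values, this threshold tends to zero as the condition number grows, and ordinary damping cannot prevent the failure.
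\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{pproximate} message-passing (AMP)~\cite{Donoho09} with soft thresholding is well understood for sensing matrices with independent and identically distributed (i.i.d.) Gaussian elements. One iteration costs two matrix-vector products, and the errors are asymptotically Gaussian~\cite{Bayati11}. Without knowing the signal prior, AMP attains the Donoho--Tanner (DT) phase transition of $\ell_1$ minimization and converges to the LASSO solution~\cite{Bayati12,Donoho11}. For ill-conditioned matrices, however, it may diverge~\cite{Rangan191}. Orthogonal/vector AMP (OAMP/VAMP)~\cite{Ma17,Rangan192} covers all right-orthogonally invariant matrices, at the price of a matrix inversion.

Takeuchi~\cite{Takeuchi20} proposed convolutional AMP (CAMP) to avoid this inversion. Its errors are asymptotically Gaussian, but its convergence was supported only by simulations. Later work established Bayes-optimality conditional on convergence~\cite{Takeuchi21} and analyzed Gaussian signals~\cite{Takeuchi22}. CAMP has been observed to fail for large condition numbers~\cite{Takeuchi21,Huang26}. Other inversion-free algorithms with Gaussian errors are given in \cite{Opper16,Fan22,Liu22,Skuratovs22}. Among them, memory AMP~\cite{Liu22} provably reaches the fixed point of Bayes-optimal OAMP/VAMP. That guarantee uses the signal prior and damping weights computed from the error covariances. It comes with no rate, and convergence speeds have been compared numerically~\cite{Huang26}. In optimization, linear rates are known for projected gradient descent with isotropic random matrices~\cite{Oymak18}, and for restarted methods in terms of sharpness constants~\cite{Roulet20,Colbrook22}. These methods do not have Gaussian errors.

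This paper proposes doubly convolutional AMP (DCAMP), which carries the above guarantees of AMP over to every spectrum. DCAMP keeps a fraction $\xi$ of the $N$ signal elements active. Let $[a,b]$ be the asymptotic range of the squared singular values of $\xi N$ columns of the sensing matrix. The main result, Theorem~\ref{th_main}, states that DCAMP converges from the zero initialization with the rate
\begin{equation}\label{beta}
\beta=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}
\end{equation}
up to the DT transition. The Chebyshev iteration has this rate when an oracle supplies $\xi N$ columns containing the support. Theorem~\ref{th_opt} shows that the proposed damping is uniquely optimal, and Theorem~\ref{th_camp} locates the threshold at which CAMP stops converging. For the spectrum and the parameters simulated in \cite{Takeuchi20}, DCAMP needs about $\kappa^{0.55}$ iterations at condition number $\kappa$, up to logarithmic factors. The classical conjugate-gradient bound for one matrix inversion is of order $\kappa$.

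The proofs use generating functions, as in \cite{Takeuchi20}, and the state evolution (SE) theorem of \cite{Takeuchi21}. A non-rigorous frequency-domain stability analysis for Ising models appears in \cite{Opper16}, where instability was expected to start at zero frequency. For CAMP, it can start at the highest frequency. The design of linear iterations by conformal maps is classical~\cite{Polyak64,Niethammer83}, and a function-theoretic optimality proof for the heavy-ball method is given in \cite{Ugrinovskii23}. The new ingredient is an identity, Lemma~\ref{lem_sign}, which reduces global convergence of the nonlinear algorithm to the sign of one imaginary part.

\section{Measurement Model}
The signal $\bs x\in\mathbb R^N$ is observed through
\begin{equation}
\bs y=\bs A\bs x+\bs w\in\mathbb R^M,\quad \bs w\sim\mathcal N(\bs 0,\sigma^2\bs I_M),
\end{equation}
with $\sigma\geq0$ and independent $\bs A$, $\bs x$, and $\bs w$. The elements of $\bs x$ are i.i.d.\ copies of a random variable $X$ with zero mean, unit variance, finite fourth moment, and $\Pr(X\neq0)\leq\rho<1$.

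In the singular-value decomposition $\bs A=\bs U\bs\Sigma\bs V^{\mathrm T}$, the matrix $\bs V$ is assumed Haar-distributed and independent of $\bs U\bs\Sigma$. The large system limit means $M,N\to\infty$ at a fixed ratio. Almost surely in this limit, the spectral norm of $\bs A$ is assumed to stay bounded, and the empirical eigenvalue distribution of $\At\bs A$ to converge to a deterministic law $\mu$ with unit mean and second moment $\mu_2>1$. Put $\delta=\mu((0,\infty))$. This is the compression rate $M/N$ if $M\leq N$ and the limiting law of the $M$ singular values has no atom at zero. \emph{Limits in the iteration index are always taken after the large system limit.}

Let $\gn$ denote the standard Gaussian density, and define
\begin{align}
D(\alpha)&=\rho+2(1-\rho)\int_\alpha^\infty\gn(z)dz,\\
\mathcal R(\alpha)&=(1+\alpha^2)D(\alpha)-2(1-\rho)\alpha\gn(\alpha).
\end{align}
The DT transition is located at $\delta=\dDT(\rho)$, with $\dDT(\rho)=\min_{\alpha\geq0}\mathcal R(\alpha)$~\cite{Donoho09}.

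Fix $\xi\in(0,\delta)$. Let $\nu$ be the asymptotic eigenvalue distribution of the Gram matrix of $\lfloor\xi N\rfloor$ fixed columns of $\bs A$, and $[a,b]$ the convex hull of its support. The law $\nu$ has unit mean and variance $\xi(\mu_2-1)$, so that $a<b$. The following lemma gives $a>0$, and thus $0<\beta<1$.

\begin{lemma}\label{lem_rip}
For every $\xi'<\delta$, there is $c_0>0$ such that, almost surely for all large $N$, $\|\bs A\bs d\|\geq c_0\|\bs d\|$ holds for all $\bs d$ with at most $\xi'N$ non-zero elements.
\end{lemma}
\begin{IEEEproof}
Take $\delta'\in(\xi',\delta)$ and $\lambda'>0$ with $\mu((\lambda',\infty))>\delta'$. For large $N$ we have $\At\bs A\succeq\lambda'\bs\Pi$, where $\bs\Pi$ is a uniformly random projection of rank $\lceil\delta'N\rceil$. For a fixed unit vector $\bs d$, the beta distribution of $\|\bs\Pi\bs d\|^2$ gives $\Pr(\|\bs\Pi\bs d\|\leq2\epsilon)\leq C_0^N\epsilon^{\delta'N}$ for a constant $C_0$. The sparse unit vectors have an $\epsilon$-net of size at most $2^N(3/\epsilon)^{\xi'N}$. For small $\epsilon$, the union bound is summable in $N$. Hence, $\|\bs\Pi\bs d\|\geq\epsilon$ holds eventually for all sparse unit vectors.
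\end{IEEEproof}

\section{Doubly Convolutional AMP}
\subsection{Algorithm}
Define $T(y)=1-(\mu_2-1)y+\cdots$ near $y=0$ by
\begin{equation}\label{T}
\int\frac{\lambda\,d\mu(\lambda)}{\omega+\lambda}=y,\quad \omega=\frac{(1-y)T(y)}{y}.
\end{equation}
The S-transform of $\mu$ at $-y$ is $1/T(y)$. By \cite[Theorem~2]{Takeuchi20}, the tap coefficients of CAMP are the Taylor coefficients of $1-T$.

A \emph{damping filter} is a series $P(\zeta)=\sum_{k\geq1}p_k\zeta^k$ with real, absolutely summable coefficients, $p_1\neq0$, and $P(1)=1$. Its Onsager taps $\{g_k\}$ are given by
\begin{equation}
T_P(\zeta)=T(\xi P(\zeta))=1-\sum_{k\geq1}g_k\zeta^k.
\end{equation}
For $t=0,1,\ldots$, DCAMP computes
\begin{align}
\bs x_t&=\sum_{k=1}^tp_k\bs s_{t-k},\label{alg1}\\
\bs z_t&=\bs y-\bs A\bs x_t+\sum_{k=1}^tg_k\bs z_{t-k},\\
\bs r_t&=\bs x_t+\At\bs z_t,\quad \bs s_t=f(\bs r_t;\theta_t).\label{alg3}
\end{align}
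Empty sums are zero, and $f(r;\theta)=\mathrm{sgn}(r)(|r|-\theta)_+$ acts element-wise. The threshold $\theta_t$ is the $(\lfloor\xi N\rfloor+1)$th largest magnitude in $\bs r_t$. This is the fixed detection rule of \cite{Mousavi13}. The estimator of $\bs x$ is $\bs s_t$. For $P(\zeta)=\zeta$, DCAMP is CAMP with this rule.

The proposed \emph{Chebyshev filter} is
\begin{equation}\label{cheb}
P_*(\zeta)=\int\frac{\lambda\,d\nu(\lambda)}{u(\zeta)+\lambda},\quad
u(\zeta)=\frac{c(1-\zeta)(1-\beta^2\zeta)}{\zeta},
\end{equation}
with $c=(\sqrt a+\sqrt b)^2/4$. Writing $\lambda\in[a,b]$ as $\lambda=c(1+\beta^2-2\beta\cos\varphi)$, we have
\begin{equation}\label{factor}
u(\zeta)+\lambda=\frac c\zeta(1-\beta\zeta e^{i\varphi})(1-\beta\zeta e^{-i\varphi}).
\end{equation}
Thus, the damping taps are Chebyshev moments of $\nu$,
\begin{equation}
p_k=\frac{\beta^{k-1}}{c}\int\lambda\frac{\sin k\varphi}{\sin\varphi}d\nu(\lambda).
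\end{equation}
Since $p_1=1/c$, $|p_k|\leq k\beta^{k-1}/c$, and $u(1)=0$, the function $P_*$ is a damping filter. Both sets of taps depend only on $\mu$ and $\xi$, and can be computed offline. Table~\ref{table1} lists the online costs.

\begin{table}
\centering
\caption{Cost of $t$ iterations for $M\leq N$.}
\label{table1}
\begin{tabular}{|c|c|}
\hline
AMP & ${\cal O}(tMN)$\\ \hline
OAMP/VAMP & ${\cal O}(M^2N+tMN)$\\ \hline
CAMP & ${\cal O}(tMN+t^2M)$\\ \hline
DCAMP & ${\cal O}(tMN+t^2N)$\\ \hline
\end{tabular}
\end{table}

\subsection{State Evolution}
For any sequence $\{v_t\}$, write $\hat v(\zeta)=\sum_{t\geq0}v_t\zeta^t$. From now on, $y$ stands for $\xi P(\zeta)$. Define the following functions of $(\zeta,\lambda)$:
\begin{align}
\chi&=\frac1{(1-y)T_P+y\lambda},& \psi&=T_P\chi,\\
K&=P(T_P-\lambda)\chi,& F&=\frac{1-P}{1-\zeta}(T_P-\lambda)\chi.
\end{align}
Their Taylor coefficients in $\zeta$ are polynomials in $\lambda$, and $\psi=1+\xi K$ holds. The definitions and (\ref{T}) give
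\begin{equation}\label{psi}
\{(1-y)T_P+y\lambda\}\psi=T_P,\quad\int\psi\,d\mu=1
\end{equation}
near $\zeta=0$. In particular, all coefficients of $K$ and $F$ have zero mean under $\mu$. Norms of functions of $\lambda$ are those of $L^2(\mu)$. Norms of scalar random variables are those of $L^2(\Omega)$, with $\Omega$ denoting the probability space.

For $\tau>0$ and a standard Gaussian $Z$ independent of $X$, define $\theta(\tau)$ by $\Pr(|X+\tau Z|>\theta(\tau))=\xi$. This function is continuously differentiable. The SE process is a zero-mean Gaussian sequence $\{H_t\}$, independent of $X$. Put $\tau_t=\|H_t\|$ and
\begin{equation}\label{SQ}
S_t=f(X+H_t;\theta(\tau_t)),\quad Q_t=S_t-X-\xi H_t.
\end{equation}
The covariance is $\E[H_tH_{t'}]=\langle J_t,J_{t'}\rangle$, where the vectors $J_t\in(L^2(\mu)\otimes L^2(\Omega))\oplus L^2(\mu)$ are given by
\begin{equation}\label{SE}
\hat J=(K\otimes\hat Q-F\otimes X)\oplus\frac{\sigma\sqrt\lambda\,\chi}{1-\zeta}.
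\end{equation}
This definition is recursive, since $K=p_1(1-\lambda)\zeta+{\cal O}(\zeta^2)$.

\begin{lemma}\label{lem_se}
The variables $H_0,H_1,\ldots$ are linearly independent, and $\tau_t\geq\sigma$ holds. Let $\bs h_t=\bs r_t-\bs x$. For each $t$, almost surely in the large system limit, $\theta_t\to\theta(\tau_t)$ holds, and the empirical law of the rows of $(\bs x,\bs h_0,\ldots,\bs h_t)$ converges, with its second moments, to that of $(X,H_0,\ldots,H_t)$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal F_n$ be the $\sigma$-algebra generated by $X,H_0,\ldots,H_n$. We have $J_0\neq0$ because $\mu_2>1$. Suppose that $H_0,\ldots,H_t$ are linearly independent. Then $Q_t^\perp=Q_t-\E[Q_t|\mathcal F_{t-1}]$ is non-zero. The projection onto $L^2(\mu)\otimes L^2(\mathcal F_{t-1})^\perp$ annihilates $J_0,\ldots,J_t$, and maps $J_{t+1}$ to $p_1(1-\lambda)\otimes Q_t^\perp\neq0$. This proves the linear independence. From (\ref{T}) we have $\int\lambda\chi d\mu=1$. Hence, every coefficient $\pi$ of $\chi/(1-\zeta)$ satisfies $\int\lambda\pi^2d\mu\geq(\int\lambda\pi d\mu)^2=1$, which gives $\tau_t\geq\sigma$.

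We next run DCAMP with the thresholds $\theta(\tau_t)$. Put $\bs q_t=\bs s_t-\bs x-\xi\bs h_t$ and $\bs e_t=\bs x_t-\bs x$. Equations (\ref{alg1})--(\ref{alg3}) read
\begin{align*}
\hat{\bs e}&=P(\hat{\bs q}+\xi\hat{\bs h})-\frac{1-P}{1-\zeta}\bs x,\\
T_P\hat{\bs h}&=(T_P\bs I_N-\At\bs A)\hat{\bs e}+\frac{\At\bs w}{1-\zeta}.
\end{align*}
Eliminating $\hat{\bs e}$ yields
\begin{equation}\label{error}
\hat{\bs h}=K\hat{\bs q}-F\bs x+\frac{\chi\At\bs w}{1-\zeta},
\end{equation}
where $\lambda$ is replaced by $\At\bs A$.

We use the following special case of \cite[Theorem~1]{Takeuchi21}. Let $\sigma>0$, $\bs q_{-1}=-\bs x$, and
\[
\bs h_t=\sum_{k<t}\pi_{t,k}(\At\bs A)\bs q_k+\pi_t(\At\bs A)\At\bs w
\]
for polynomials with $\int\pi_{t,k}d\mu=0$ and $\int\lambda\pi_t^2d\mu>0$. Let $\bs q_t=f_t(\bs x+\bs h_t)-\bs x-\E[f_t'(X+H_t)]\bs h_t$ for nonlinear Lipschitz functions $f_t$. Then the asserted empirical convergence holds, for a zero-mean Gaussian sequence independent of $X$ with
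\[
\E[H_tH_{t'}]=\sum_{k,k'}\E[Q_kQ_{k'}]\int\pi_{t,k}\pi_{t',k'}d\mu+\sigma^2\!\int\lambda\pi_t\pi_{t'}d\mu,
\]
where $Q_k$ is the scalar counterpart of $\bs q_k$.

For (\ref{error}), this covariance is (\ref{SE}). The case $\sigma=0$ follows by letting $\sigma\downarrow0$, since finitely many iterates are Lipschitz in $\bs w$ and the thresholds, and the covariances are continuous in $\sigma$. Finally, $X+H_t$ has a positive density, so that the empirical quantiles converge. By induction on $t$, using $\theta_t$ instead of $\theta(\tau_t)$ changes each iterate by $o(\sqrt N)$ in norm.
\end{IEEEproof}

Thus, $\{X+H_t\}$ is the limiting trajectory of a randomly selected element of $\bs r_t$. The asymptotic mean-square error (MSE) is $\mathrm{MSE}_t=\|S_t-X\|^2$. We measure the convergence speed by
\begin{equation}
\rate(P)=\limsup_{t\to\infty}\|H_t-H_{t-1}\|^{1/t}.
\end{equation}

The next lemma bounds the gain of the thresholding. Its second part compares inputs with different variances, and thus with different thresholds.

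\begin{lemma}\label{lem_gain}
Suppose $\xi\geq\dDT(\rho)$. Then $\mathrm{MSE}_t\leq\xi\tau_t^2$ and $\|Q_t\|^2\leq\xi(1-\xi)\tau_t^2$ hold. If $\rho\leq2/3$ holds in addition, then
\begin{equation}\label{incr}
\|Q_t-Q_{t'}\|^2\leq\xi(1-\xi)\|H_t-H_{t'}\|^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We omit the index $t$, and put $\alpha=\theta(\tau)/\tau$. Direct calculation gives $\mathcal R'=2\{\alpha D-2(1-\rho)\gn\}$, $\mathcal R''=2D>0$, and $\mathcal R=D+\alpha\mathcal R'/2$. The minimizer $\alpha_*$ of $\mathcal R$ therefore satisfies $D(\alpha_*)=\dDT(\rho)\leq\xi\leq D(\alpha)$. It follows that $\alpha\leq\alpha_*$ and
\begin{equation}\label{key}
\alpha\xi\leq\alpha D(\alpha)\leq2(1-\rho)\gn(\alpha).
\end{equation}

Stein's lemma gives $\E[SG]=\xi\E[HG]$ for every $G$ in the span of $\{H_t\}$. Hence, $\|S-X\|^2=\|Q\|^2+\xi^2\tau^2$ holds, as well as
\[
\|S-X\|^2=(2\xi-1)\tau^2+\E[\min\{(X+H)^2,\theta^2\}].
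\]
The last expectation, divided by $\tau^2$, is at most
\[
\rho\alpha^2+(1-\rho)\E[\min\{Z^2,\alpha^2\}]=1-D+\frac{\alpha\mathcal R'}2\leq1-\xi.
\]
This proves the first part.

For the second part, we show that $\theta(\tau)$ and $\ell(\tau)=\E[|S|]$ are non-decreasing. Put $x=X/\tau$ and $p=\E[\gn(\alpha-x)+\gn(\alpha+x)]\geq2(1-\rho)\gn(\alpha)$. Differentiating the definitions of $\theta$ and $\ell$ yields $\ell'=p-\xi\theta'$ and
\begin{equation}\label{dtheta}
p\theta'=\E[(\alpha-x)\gn(\alpha-x)+(\alpha+x)\gn(\alpha+x)].
\end{equation}
Since $x\{\gn(\alpha-x)-\gn(\alpha+x)\}\geq0$, we have $\theta'\leq\alpha$. Then (\ref{key}) implies $\ell'\geq0$.

The expression under the expectation in (\ref{dtheta}) is equal to $\int_{x-\alpha}^{x+\alpha}(1-z^2)\gn(z)dz$. The integrand is at least $-2\gn(\sqrt3)>-0.18$, so that
\[
p\theta'\geq2\alpha\{(1-\rho)\gn(\alpha)-0.18\rho\}.
\]
For $\alpha\geq0.36$, the right-hand side is non-negative by (\ref{key}) and $D\geq\rho$. For $\alpha<0.36$, it is non-negative because $\gn(\alpha)>0.36$ and $1-\rho\geq\rho/2$. Thus, $\theta'\geq0$ holds.

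The variable $(X+H_t-S_t)/\theta(\tau_t)$ is a subgradient of $|\cdot|$ at $S_t$. With $\Delta$ denoting the difference between the indices $t$ and $t'$, this implies $\Delta S\Delta H-(\Delta S)^2\geq\Delta\theta\,\Delta|S|$. The expectation of the right-hand side is $\Delta\theta\Delta\ell\geq0$. By Stein's lemma, $\|\Delta S\|^2\leq\xi\|\Delta H\|^2$ and $\|\Delta Q\|^2=\|\Delta S\|^2-\xi^2\|\Delta H\|^2$. We arrive at (\ref{incr}).
\end{IEEEproof}

\subsection{Convergence Criterion}
Lemma~\ref{lem_gain} and (\ref{SE}) suggest the loop gain
\begin{equation}
\Gamma(\zeta)=\xi(1-\xi)\|K\|^2=\frac{1-\xi}\xi(\|\psi\|^2-1).
\end{equation}
Whether it is below one is decided by the scalar function
\begin{equation}
U(\zeta)=\frac{(1-P)T_P}{P}=\frac{(\xi-y)T_P}y.
\end{equation}

\begin{lemma}\label{lem_sign}
Suppose that $\psi\in L^2(\mu)$ and non-zero complex numbers $y$ and $T_P$ satisfy (\ref{psi}). Then, for some $k>0$,
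\begin{equation}
\im U=-k(1-\Gamma)\im y.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Integrating (\ref{psi}) gives $\int\lambda\psi d\mu=T_P\neq0$. Hence, $L=\|\psi\|^{-2}\int\lambda|\psi|^2d\mu$ is positive. Integrating (\ref{psi}) against $\bar\psi$ gives
\begin{equation}\label{ward}
y\int\lambda|\psi|^2d\mu=T_P\{1-(1-y)\|\psi\|^2\}.
\end{equation}
With $\xi_0=1-\|\psi\|^{-2}$, this reads $yL=T_P(y-\xi_0)$. Therefore,
\[
U=L\left(\frac{\xi-\xi_0}{y-\xi_0}-1\right).
\]
Take the imaginary part and use $\xi-\xi_0=\xi(1-\Gamma)\|\psi\|^{-2}$.
\end{IEEEproof}

We also need the following observation on $\omega=(1-y)T_P/y$:
\begin{equation}\label{slit}
\im y>0>\im U\quad\Longrightarrow\quad\omega\notin(-\infty,0].
\end{equation}
Indeed, $\omega$ is the product of $U$, which lies in the lower half-plane, and $(1-y)/(\xi-y)$, which lies in the upper half-plane.

\begin{theorem}\label{th_suf}
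Let $\xi\geq\dDT(\rho)$ and $R>1$. Suppose that $P(\zeta)/\zeta$ and $T_P(\zeta)$ extend analytically, without zeros, to $|\zeta|<R$. Suppose also that $\im P>0>\im U$ holds in the upper half of this disk.
\begin{enumerate}
\item If $\sigma=0$, then for all $r\in(0,R)$
\begin{equation}\label{bound}
\tau_t\leq\frac{r^{-t}}{1-r/R}\max_{|\zeta|=r}\|F\|.
\end{equation}
\item If $\sigma>0$ and $\rho\leq2/3$, then $\rate(P)\leq1/R$ holds, and $\tau_\infty=\lim\tau_t$ satisfies $\tau_\infty^2\leq\sigma^2/T_P(1)$. Let $\bs x_{\mathrm L}$ be any minimizer of $\frac12\|\bs y-\bs A\bs x'\|^2+\gamma\|\bs x'\|_1$ over $\bs x'$, with $\gamma=\theta(\tau_\infty)T_P(1)>0$. For all $r\in(1,R)$, almost surely,
\begin{equation}\label{lasso}
\limsup_{N\to\infty}N^{-1/2}\|\bs s_t-\bs x_{\mathrm L}\|={\cal O}(r^{-t}).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We first bound the loop gain. For non-real $\zeta$ in the disk, (\ref{slit}) and its complex conjugate show that $1/\chi=y(\omega+\lambda)$ is non-zero for all $\lambda\geq0$. By the identity theorem, (\ref{psi}) holds at these points. Lemma~\ref{lem_sign} gives $\Gamma<1$ there.

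Let $\zeta_0\neq0$ be real. Since $\psi=T_P/\{y(\omega+\lambda)\}$ is bounded in norm, $\int|\omega+\lambda|^{-2}d\mu$ is bounded for non-real $\zeta$ near $\zeta_0$. By Fatou's lemma, it is bounded for all $\zeta$ near $\zeta_0$. As $\omega$ is an open map, $\int(v+\lambda)^{-2}d\mu$ is bounded for $v$ in a real interval around $\omega(\zeta_0)$. Integration over $v$ shows that $-\omega(\zeta_0)$ is outside the support of $\mu$. Thus, $\chi$, $K$, and $F$ are analytic $L^2(\mu)$-valued functions on the whole disk; for $F$ we have used $P(1)=1$. Since $K$ vanishes at $\zeta=0$, the Schwarz lemma yields
\begin{equation}\label{schwarz}
\Gamma(\zeta)\leq|\zeta|^2/R^2.
\end{equation}

For a sequence $v$, put $|v|_t^2=\sum_{k\leq t}r^{2k}\|v_k\|^2$. Convolution with $K$ is causal. By Parseval's identity, it increases $|\cdot|_t$ by a factor of at most $\max_{|\zeta|=r}\|K\|$. For $\sigma=0$, we combine (\ref{SE}), (\ref{schwarz}), and Lemma~\ref{lem_gain} to obtain
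\[
|H|_t\leq\frac rR|H|_t+\max_{|\zeta|=r}\|F\|,
\]
which implies (\ref{bound}).

For $\sigma>0$, multiply (\ref{SE}) by $1-\zeta$ and repeat the argument with (\ref{incr}). It gives $\sum_tr^{2t}\|H_t-H_{t-1}\|^2<\infty$ for all $r<R$. Thus, $\rate(P)\leq1/R$ holds, and $H_t$, $Q_t$, and $J_t$ converge. Evaluating $(1-\zeta)\hat J$ at $\zeta=1$ gives $J_\infty=(K\otimes Q_\infty)\oplus\sigma\sqrt\lambda\chi$, with $K$ and $\chi$ taken at $\zeta=1$. At this point, (\ref{ward}) reduces to $\int\lambda\chi^2d\mu=\{1-\Gamma(1)\}/T_P(1)$. Since $\Gamma(1)<1$, we find $T_P(1)>0$, and
\[
\tau_\infty^2\leq\Gamma(1)\tau_\infty^2+\sigma^2\frac{1-\Gamma(1)}{T_P(1)}
\]
gives the bound on $\tau_\infty$.

It remains to prove (\ref{lasso}), for which we follow the strategy of \cite{Bayati12}. Call a sequence of vectors \emph{small} if the upper limit in $N$ of its norm divided by $\sqrt N$ is ${\cal O}(r^{-t})$ for all $r\in(1,R)$. The increments of $\bs s_t$ are small. If $B$ is analytic in the disk, so is $\{B-B(1)\}/(1-\zeta)$. Hence, the coefficients of $\{B-B(1)\}\hat{\bs s}$ are small, and the same holds with $\bs y/(1-\zeta)$ in place of $\hat{\bs s}$. Apply this to
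\[
\hat{\bs r}-\hat{\bs s}=(P-1)\hat{\bs s}+\frac{\At}{T_P}\left(\frac{\bs y}{1-\zeta}-P\bs A\hat{\bs s}\right).
\]
With $\bs v=(\bs r_t-\bs s_t)/\theta_t\in\partial\|\bs s_t\|_1$, we find that the LASSO subgradient $\bs g=\gamma\bs v-\At(\bs y-\bs A\bs s_t)$ is small.

Fix $\xi<\xi''<\xi'<\delta$. By Lemma~\ref{lem_se}, there is $\eta>0$ such that $\mathcal E=\{n:|v_n|>1-\eta\}$ has at most $\xi''N$ elements in the large system limit, for all large $t$. Put $\bs d=\bs x_{\mathrm L}-\bs s_t$. Comparing the costs of $\bs x_{\mathrm L}$ and $\bs s_t$ gives
\[
\tfrac12\|\bs A\bs d\|^2+\gamma\eta\|\bs d_{\mathcal E^c}\|_1\leq\|\bs g\|\|\bs d\|.
\]
Keep the elements of $\bs d$ in $\mathcal E$ and the $k=\lfloor(\xi'-\xi'')N\rfloor$ largest others. The remainder has norm at most $\|\bs d_{\mathcal E^c}\|_1/\sqrt k$. Applying Lemma~\ref{lem_rip} to the kept part, we obtain
\begin{align*}
\|\bs d\|&\leq C_1\left(\|\bs A\bs d\|+N^{-1/2}\|\bs d_{\mathcal E^c}\|_1\right)\\
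&\leq C_2\left(\sqrt{\|\bs g\|\|\bs d\|}+N^{-1/2}\|\bs g\|\|\bs d\|\right)
\end{align*}
with constants independent of $t$ and $N$. For large $t$, this implies $\|\bs d\|\leq4C_2^2\|\bs g\|$, which proves (\ref{lasso}).
\end{IEEEproof}

The following converse concerns the actual trajectory from the zero initialization. It needs no relation between $\xi$ and $\rho$.

\begin{theorem}\label{th_nec}
Let $\sigma>0$, and suppose that $\{H_t\}$ converges with positive probability. Then $R=1/\rate(P)\geq1$ holds. On $|\zeta|<R$, the functions $\psi$ and $T_P$ extend analytically, $P$ extends meromorphically, (\ref{psi}) holds, and $\Gamma<1$.
\end{theorem}
\begin{IEEEproof}
By the Gaussian zero-one law for linear subspaces~\cite{Kallianpur70}, $\{H_t\}$ converges almost surely. Being Gaussian, it also converges in $L^2(\Omega)$, so that $R\geq1$. For an integer $n$, put
\[
G_t=H_t-\E[H_t|\mathcal F_n],\quad Q_t^\perp=Q_t-\E[Q_t|\mathcal F_n].
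\]
The sequence $\{G_t\}$ is independent of $\mathcal F_n$, and is not identically zero by Lemma~\ref{lem_se}. Fix $\epsilon\in(0,1)$. We claim that, for some $n$ and all finitely supported $\{c_t\}$,
\begin{equation}\label{lower}
\Big\|\sum_tc_tQ_t^\perp\Big\|^2\geq(1-\epsilon)\xi(1-\xi)\Big\|\sum_tc_tG_t\Big\|^2.
\end{equation}

It suffices to treat real $c_t$. For $\eta>0$, let $\mathcal C$ be the event $\sup_t|G_t|\leq\eta$. Let $\mathcal B\in\mathcal F_n$ be the event on which
\[
\big||X+H_n|-\theta(\tau_n)\big|>3\eta,\quad\sup_{t\geq n}|\E[H_t|\mathcal F_n]-H_n|\leq\eta.
\]
Both processes $\{\E[H_t|\mathcal F_n]-H_n\pm G_t\}_{t\geq n}$ have the law of $\{H_t-H_n\}_{t\geq n}$. Hence, the two suprema tend to zero in probability as $n\to\infty$. The density of $X+H_n$ is bounded uniformly in $n$, because $\tau_n\geq\sigma$. Choosing $\eta$ small and then $n$ large, we can make $\Pr(\mathcal B)$ and $\Pr(\mathcal C)$ arbitrarily close to one, with $|\theta(\tau_t)-\theta(\tau_n)|\leq\eta$ for $t\geq n$.

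On $\mathcal B\cap\mathcal C$, all inputs $X+H_t$ with $t\geq n$ lie on the same linear piece of the soft threshold. Let $I$ be the indicator of $S_n\neq0$, and $G=\sum_tc_tG_t$. On this event, $\sum_tc_tQ_t^\perp=(I-\xi)(G-m)$ holds for an $\mathcal F_n$-measurable $m$. For every constant $m$, we have $\E[(G-m)^4]\leq3\|G-m\|^4$. The Cauchy--Schwarz inequality then gives
\[
\E[1_{\mathcal C}(G-m)^2]\geq\left(1-\sqrt{3\Pr(\mathcal C^c)}\right)\|G\|^2.
\]
Conditioning on $\mathcal F_n$ and using $\E[1_{\mathcal B}(I-\xi)^2]\geq\xi(1-\xi)-\Pr(\mathcal B^c)$, we obtain (\ref{lower}).

Let $Y_t$ be the projection of $J_t$ onto $L^2(\mu)\otimes L^2(\mathcal F_n)^\perp$. From (\ref{SE}), we have $\hat Y=K\otimes\hat Q^\perp$ and $Y_0=\cdots=Y_n=0$. The variable $\sum_tc_tG_t$ differs from $\sum_tc_tH_t$ by a linear combination of $H_0,\ldots,H_n$. Thus,
\begin{equation}\label{upper}
\Big\|\sum_tc_tY_t\Big\|\leq\Big\|\sum_tc_tG_t\Big\|.
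\end{equation}

Let $\tilde G$, $\tilde Q$, and $\tilde Y$ be the generating functions of the increments of $G_t$, $Q_t^\perp$, and $Y_t$. All these increments are ${\cal O}(\|H_t-H_{t-1}\|)$ in norm, so that the three series converge for $|\zeta|<R$. We have $\tilde G\not\equiv0$, and $\tilde Q\not\equiv0$ by (\ref{lower}). Pairing $\tilde Y=K\otimes\tilde Q$ with a suitable element of $L^2(\Omega)$ extends $K$ meromorphically to the disk. From (\ref{lower}) and (\ref{upper}),
\[
\|\tilde G\|^2\geq\|K\|^2\|\tilde Q\|^2\geq(1-\epsilon)\Gamma\|\tilde G\|^2.
\]
Thus, $\Gamma\leq1/(1-\epsilon)$ holds outside a discrete set, and $K$ has no poles. Letting $\epsilon\to0$ and using the maximum principle with $\Gamma(0)=0$, we obtain $\Gamma<1$.

Finally, integrating (\ref{psi}) against $1$ and $\lambda$ gives
\[
T_P=\int\lambda\psi d\mu,\quad y\left(\int\lambda^2\psi d\mu-T_P^2\right)=T_P-T_P^2.
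\]
The factor in parentheses is $\mu_2-1\neq0$ at $\zeta=0$. These formulas extend $T_P$ and $P$, and (\ref{psi}) persists by the identity theorem.
\end{IEEEproof}

\subsection{Closed-Form Solution}
The function $U$ can be prescribed freely. To see this, note that $\At\bs A$ and the projection onto $\lfloor\xi N\rfloor$ fixed coordinates are asymptotically free~\cite{Collins06}, so that their S-transforms multiply~\cite{Voiculescu87}. The counterpart of $T$ for the projection is $(\xi-y)/(1-y)$. The limiting law of the product consists of mass $1-\xi$ at zero and $\xi\nu$. Writing (\ref{T}) for this law shows that every damping filter satisfies, near $\zeta=0$,
\begin{equation}\label{compress}
P=\Psi(U),\quad\Psi(v)=\int\frac{\lambda\,d\nu(\lambda)}{v+\lambda}.
\end{equation}
As $\Psi$ is injective near infinity, the Chebyshev filter is the one with $U=u$. The function $u$ maps $|\zeta|<1/\beta$ conformally onto the complement of $[-b,-a]$ in the Riemann sphere.

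\begin{theorem}\label{th_main}
Let $\dDT(\rho)\leq\xi<\delta$. For every $\mu$ and $X$ in the measurement model, DCAMP with the Chebyshev filter has the following properties.
\begin{enumerate}
\item If $\sigma=0$, then for all $t\geq0$
\begin{equation}\label{main}
\mathrm{MSE}_t\leq\frac{30}{1-\xi}\left(\frac ba\right)^2(t+2)^6\beta^{2t}.
\end{equation}
\item If $\sigma>0$ and $\rho\leq2/3$, then $\rate(P_*)\leq\beta$ holds, the convergence (\ref{lasso}) to the LASSO solution holds for all $r\in(1,1/\beta)$, and
\begin{equation}\label{sens}
\lim_{t\to\infty}\mathrm{MSE}_t\leq\xi\sigma^2\int\frac{d\nu(\lambda)}\lambda.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We verify the assumptions of Theorem~\ref{th_suf} with $R=1/\beta$. Put $m=\int(u+\lambda)^{-1}d\nu$. From $1-P_*=um$ and $U=u$, we obtain the closed form $T_{P_*}=P_*/m$. In the upper half of the disk,
\[
\im u=c(\beta^2-|\zeta|^{-2})\im\zeta<0
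\]
holds, which implies $\im P_*>0$.

Fix $|\zeta|=r\in(0,1/\beta)$. By (\ref{factor}), the points $u+\lambda$ with $\lambda\in[a,b]$ form a segment whose moduli lie between $d_0=c(1-\beta r)^2/r$ and $d_1=4c/r$. After a rotation, all these points have real part at least $d_0$. With $I_0=\int|u+\lambda|^{-2}d\nu$, it follows that
\[
d_0I_0\leq|m|\leq d_1I_0,\quad|P_*|\geq ad_0I_0.
\]
Both $P_*/\zeta$ and $m/\zeta$ are equal to $1/c$ at the origin. Thus, $P_*/\zeta$ and $T_{P_*}$ are analytic and have no zeros, and Theorem~\ref{th_suf} applies. The second statement follows from $1/T_{P_*}(1)=\int\lambda^{-1}d\nu$ and $\mathrm{MSE}_t\leq\xi\tau_t^2$.

For the first statement, we use $F=umK/\{(1-\zeta)P_*\}$, the bound (\ref{schwarz}), and $4c\beta=b-a$ to obtain
\begin{align*}
\|F\|&\leq\frac{2c}r\cdot\frac4{a(1-\beta r)^2}\cdot\frac{\beta r}{\sqrt{\xi(1-\xi)}}\\
&\leq\frac{2b/a}{(1-\beta r)^2\sqrt{\xi(1-\xi)}}.
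\end{align*}
Choose $\beta r=(t+1)/(t+2)$ in (\ref{bound}), so that $r^{-t}\leq e\beta^t$. Since $4e^2<30$, we arrive at (\ref{main}).
\end{IEEEproof}

For fixed $\xi$, the bound (\ref{main}) gives MSE at most $\epsilon$ after ${\cal O}(\sqrt{b/a}\ln\{b/(a\epsilon)\})$ iterations, uniformly over all signal priors with density at most $\rho$. The right-hand side of (\ref{sens}) is the MSE of least squares on $\xi N$ given columns that contain the support. For i.i.d.\ Gaussian matrices and $\xi=\dDT(\rho)$, it equals the minimax LASSO risk $\xi\sigma^2/(1-\xi/\delta)$ of \cite{Donoho11}.

\begin{theorem}\label{th_opt}
Suppose that $\sigma>0$ and that the support of $\nu$ is the interval $[a,b]$. Then every damping filter satisfies $\rate(P)\geq\beta$, with equality only if $P=P_*$.
\end{theorem}
\begin{IEEEproof}
Assume $R=1/\rate(P)\geq1/\beta$. The increments of $H_t$ are summable in norm, so that Theorem~\ref{th_nec} applies. The function $U$ is meromorphic on $|\zeta|<R$, with $U(0)=\infty$ and $U(1)=0$. Let $\mathcal D$ be the component of $\{\zeta:U(\zeta)\notin[-b,-a]\}$ that contains the origin. The identity (\ref{compress}) holds on $\mathcal D$.

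Suppose that $\mathcal D$ is not the whole disk. Near a boundary point of $\mathcal D$ in the disk, the preimage of $[-b,-a]$ is a finite union of arcs. The boundary therefore contains an arc on which $U$ is conformal and takes values in $(-b,-a)$, and on which $P$ and $T_P$ are finite and non-zero. By Lemma~\ref{lem_sign} and $\Gamma<1$, $P$ is real on this arc. Hence, $\Psi$ has real and continuous boundary values on a subinterval of $(-b,-a)$. Stieltjes inversion shows that $\nu$ vanishes on a subinterval of $(a,b)$, which is a contradiction.

Consequently, $u^{-1}\circ U$ maps $|\zeta|<R$ analytically into $|\zeta|<1/\beta$, and fixes $0$ and $1$. The Schwarz lemma forces $R=1/\beta$ and $U=u$, that is, $P=P_*$.
\end{IEEEproof}

\subsection{Threshold of CAMP}
An analytic function $B(\zeta)=\zeta+\cdots$ on the unit disk is called typically real if it is real exactly for real $\zeta$. By Robertson's theorem~\cite{Duren83}, this holds if and only if
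\begin{equation}\label{robertson}
B(\zeta)=\int_{-1}^1\frac{\zeta\,d\varpi(x)}{1-2x\zeta+\zeta^2}
\end{equation}
for a probability measure $\varpi$. Define $\delta_*$ as the supremum of all $d\in(0,\delta]$ for which
\begin{equation}
B_d(\zeta)=\frac\zeta{(1-\zeta)T(d\zeta)}
\end{equation}
is typically real. The next theorem shows that $\delta_*$, rather than $\delta$, is the compression rate available to CAMP.

\begin{theorem}\label{th_camp}
We have $0<\delta_*\leq1/(\mu_2-1)$. For $P(\zeta)=\zeta$, the following statements hold.
\begin{enumerate}
\item If $\dDT(\rho)\leq\xi<\delta_*$, then the conclusions of Theorem~\ref{th_suf} hold for every $R\in(1,\sqrt{\delta_*/\xi})$.
\item If $\xi>\delta_*$ and $\sigma>0$, then $\{H_t\}$ almost surely fails to converge, for every signal prior.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For small $d$, the real part of $\zeta B_d'/B_d$ is at least $1/2-{\cal O}(d)$. Then $B_d$ is starlike with real coefficients, and hence typically real. This gives $\delta_*>0$. The second Taylor coefficient of $B_d$ is $1+d(\mu_2-1)$, while that of (\ref{robertson}) is at most $2$. This gives the upper bound.

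Let $d>\xi$ be such that $B_d$ is typically real. By (\ref{robertson}), $B_d(\zeta)/\zeta$ has no zeros. Thus, $T$ is analytic and has no zeros in $|y|<d$. Put $s=\xi/d<1$ and $v=s\zeta$. We have
\begin{align*}
\frac1U&=\frac{1-v}{s-v}B_d(v)\\
&=\int\left\{\frac{(s-v)(1-v)}v+2(1-x)\frac{s-v}{1-v}\right\}^{-1}d\varpi(x).
\end{align*}
The two fractions in braces have the imaginary parts $(1-s/|v|^2)\im v$ and $(s-1)\im v/|1-v|^2$. Both are negative for $\im v>0$ and $|v|^2<s$. Hence, the assumptions of Theorem~\ref{th_suf} hold with $R=\sqrt{d/\xi}$.

For the second statement, suppose that $\{H_t\}$ converges with positive probability. By Theorem~\ref{th_nec}, $T_P$ is analytic on the unit disk. If it vanished at a point, then (\ref{psi}) would give $\lambda\psi=0$ there, and hence $(1-\delta)\psi|_{\lambda=0}=1$. This requires $\delta<1$. In that case $\mu$ has an atom at zero, and (\ref{psi}) gives $\psi|_{\lambda=0}=1/(1-y)$ throughout the disk. We would obtain $y=\delta$, which contradicts $|y|<\xi$. Thus, $B_\xi=1/U$ is analytic. By Lemma~\ref{lem_sign} and $\Gamma<1$, it is typically real, so that $\xi\leq\delta_*$.
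\end{IEEEproof}

\section{Examples}
The first example shows that one additional Gaussian factor already reduces the threshold of CAMP to a third.

\begin{corollary}
Let $\bs A=\bs A_L\cdots\bs A_1$, where $\bs A_1$ is $M\times N$ with $M\leq N$, the other factors are $M\times M$, and all elements are independent $\mathcal N(0,1/M)$ variables. Then
\begin{equation}
\delta_*=\frac\delta{2L-1}.
\end{equation}
For $L=1$, DCAMP with the Chebyshev filter is AMP.
\end{corollary}
\begin{IEEEproof}
Multiplying the S-transforms gives $T(y)=(1-y/\delta)^L$. With $s=d/\delta$,
\[
\frac{\zeta B_d'}{B_d}=\frac1{1-\zeta}+\frac{Ls\zeta}{1-s\zeta}.
\]
In the unit disk, the real part exceeds its value $1/2-Ls/(1+s)$ at $\zeta=-1$. If $s\leq1/(2L-1)$, then $B_d$ is starlike, and hence typically real. Otherwise, $B_d'$ is negative on the real axis near $-1$, whereas (\ref{robertson}) is increasing on $(-1,1)$.

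For $L=1$, the Mar\v{c}enko--Pastur edges $(1\mp\sqrt{\xi/\delta})^2$ give $c=1$ and $\beta^2=\xi/\delta$. The filter $P(\zeta)=\zeta$ then has $U=u$ and $T_P=1-\xi\zeta/\delta$.
\end{IEEEproof}

For $L\geq2$, the criterion is first violated at $\zeta=-1$, which is the highest frequency. The second example is the spectrum simulated in \cite{Takeuchi20}.

\begin{corollary}
Let $M\leq N$, and let the $M$ singular values of $\bs A$ form a geometric sequence with condition number $\kappa$, where $\ln\kappa\geq\delta/(\delta-\xi)$. Then
\begin{equation}
\sqrt{\frac ba}\leq\frac e\delta\,\kappa^{\xi/\delta}\ln\kappa,\quad\delta_*\leq\frac\delta{\ln\kappa-\delta}.
\end{equation}
If $\sigma>0$ and $\ln\kappa>\pi\delta/\xi$, then $\{H_t\}$ almost surely fails to converge under ordinary damping $\bs x_{t+1}=(1-\epsilon)\bs x_t+\epsilon\bs s_t$, for every $\epsilon\in(0,1]$.
\end{corollary}
\begin{IEEEproof}
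Put $C=2\delta^{-1}\ln\kappa$, $\lambda_0=C/(\kappa^2-1)$, and $\lambda_1=\kappa^2\lambda_0$. The non-zero part of $\mu$ has density $1/(C\lambda)$ on $[\lambda_0,\lambda_1]$. Thus, $\mu_2=(\lambda_0+\lambda_1)/2>C/2$ holds, and Theorem~\ref{th_camp} gives the bound on $\delta_*$.

Let $\delta'=\xi+\delta/\ln\kappa\leq\delta$, and let $\bs\Pi$ project onto the leading $\delta'N$ eigenvectors of $\At\bs A$. Asymptotically, $\At\bs A\succeq\lambda_1\kappa^{-2\delta'/\delta}\bs\Pi$ holds. The limiting spectrum of a $\xi N\times\xi N$ principal submatrix of $\bs\Pi$ is bounded from below by~\cite{Wachter80}
\[
\left\{\sqrt{\delta'(1-\xi)}-\sqrt{\xi(1-\delta')}\right\}^2\geq(\delta'-\xi)^2.
\]
Together with $b\leq\lambda_1$, this gives the bound on $b/a$.

Ordinary damping corresponds to $P(\zeta)=\epsilon\zeta/\{1-(1-\epsilon)\zeta\}$. The image of the unit disk under $\xi P$ contains the open disk with diameter $[0,\xi]$. For $\ln\kappa>\pi\delta/\xi$, it therefore contains $y_0=\xi/2+i\pi/C$. Solving (\ref{T}) gives
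\[
\omega=\frac C{e^{Cy}-1}-\lambda_0,
\]
which is negative at $y_0$. If $\{H_t\}$ converged with positive probability, then Theorem~\ref{th_nec} and Lemma~\ref{lem_sign} would give $\im U<0$ there. This contradicts (\ref{slit}).
\end{IEEEproof}

For the parameters $\rho=0.1$ and $\delta=0.6$ of \cite{Takeuchi20}, take $\xi=\dDT(\rho)\approx0.329$. In noise, CAMP fails to converge for $\kappa\geq12$, and every ordinary damping fails for $\kappa\geq320$. DCAMP converges for all $\kappa$, with $1/(1-\beta)={\cal O}(\kappa^{0.55}\ln\kappa)$.

These values are evaluations of the above bounds; no finite-size simulation is reported. All results assume a known $\mu$ and the fixed detection rule, whereas \cite{Takeuchi20} simulated a constant threshold. The optimality in Theorem~\ref{th_opt} is among damping filters, not among all algorithms. Noisy convergence for $\rho>2/3$ and the critical case $\xi=\delta_*$ of CAMP remain open.

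\end{document}
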